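# Large Deviations Beyond Latin Hypercube Sampling: How Much Stratification Is Compatible with Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latin Hypercube sampling stratifies one coordinate at a time, and for several classes of integrands it is known to obey the exponential bounds of Monte Carlo. We ask how far stratification can be pushed before exponential convergence is lost, and we find the critical exponent in every fixed dimension $d\ge3$. Suppose that the number of sample points in each dyadic box has mean square error at most $(\log n)^{d-2-\varepsilon}$. Then, whatever the joint law of the $n$ points, some set of volume $o(1)$ receives all but $o(n)$ of them with probability $e^{-o(n)}$. Conversely, mean square error $O((\log n)^{d-2})$ is attained by samples that keep any prescribed fraction $\kappa<1$ of the Monte Carlo exponent and converge superexponentially for every integrand with finite moment generating function. We also show that, for $d\ge3$, no randomization of $(t,m,d)$-nets with fixed base and bounded $t$ gives exponential convergence for all bounded measurable integrands. Neither does any sample whose mean square $L_2$ discrepancy has optimal order. For binary nets, the smallest $t$ that permits such convergence has order $\log\log n$ when $d\ge3$, whereas $t=0$ suffices when $d=2$.

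## 1 Introduction

Consider the estimation of $\mu=\int h(z)\,dz$ over $[0,1)^d$ by the average
$$\frac1nS_n=\frac1n\sum_{i=1}^nh(Z_i).$$
If the $Z_i$ are independent and uniform (Monte Carlo sampling) and $h$ takes values in $[0,1]$, an error of size $x$ has probability at most $2\exp(-2x^2n)$ (Hoeffding 1963). This guarantee needs nothing from $h$ beyond measurability.

Dependent samples are often more accurate, so one would like to know whether they keep guarantees of this kind. Drew and Homem-de-Mello (2012) studied the question for the Latin Hypercube sampling (LHS) of McKay, Beckman, and Conover (1979). Under regularity conditions, they proved that the Chernoff bound of Monte Carlo remains valid for one-dimensional, separable and monotone integrands. In the first two cases they showed that the decay is superexponential. Their conclusions point to general integrands, and to the relation between large deviations and discrepancy.

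LHS is a mild form of stratification. Call a product of intervals $[a2^{-k},(a+1)2^{-k})$ a *dyadic box*. A *$(t,m,d)$-net* in base 2 has $n=2^m$ points, with exactly $2^t$ in every dyadic box of volume $2^t/n$, whatever its proportions. In dimension one, LHS is such a net with $t=0$. As far as variance is concerned, this much stratification is harmless: for fixed $t$ and $d$, scrambled nets are within a constant factor of Monte Carlo for every square integrable function (Owen 1998).

Less is known about deviation probabilities. Gnewuch and Hebbinghaus (2021) derive exponential bounds for LHS on differences of boxes from a relaxed form of negative dependence. Doerr and Gnewuch (2021) show that the unrelaxed form fails for LHS and for scrambled nets, and they stress the problem of finding structured samples that retain concentration. Bansal and Jiang (2025) use subgaussian colorings to combine Monte Carlo and quasi-Monte Carlo error bounds up to powers of $\log n$; see also Ezeunala, Jha, and Jiang (2026). Strong lower bounds are known for the discrepancy of colorings (Matoušek, Nikolov, and Talwar 2020) and of worst-case measures (Ullrich 2026). Those bounds do not restrict the tails of a well-designed sample from the uniform distribution.

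In this paper we show that there is a limit to stratification, and we locate it. Fix $d\ge3$ and $0<\varepsilon<1$. Suppose that the sample has one of the following properties, and that its law is otherwise arbitrary.

* The count in each dyadic box has mean square error $O((\log n)^{d-2-\varepsilon})$.
* The unnormalized $L_2$ discrepancy has mean square $O((\log n)^{2d-3-\varepsilon})$.
* It is a $(t,m,d)$-net in a fixed base $b$, with $b^{2t}=O(m^{d-2-\varepsilon})$.

Theorem 3 then gives, for large $n$, a finite union of boxes $A$ such that
$$\operatorname{vol}(A)\le\delta_n,\qquad \mathbb P\big(\text{at least }(1-\delta_n)n\text{ points lie in }A\big)\ge e^{-\delta_nn},\tag{1}$$
where $\delta_n$ is a negative power of $\log n$. It follows that exponential convergence fails for the indicator of a fixed open set.

The exponent $d-2$ is sharp. Theorem 1 constructs samples with mean square error $O((\log n)^{d-2})$ that enjoy both conclusions of Drew and Homem-de-Mello for *every* integrand with finite moment generating function. The only change is that the Monte Carlo exponent is multiplied by an arbitrary fixed $\kappa<1$. Theorem 2 constructs binary nets with $t=O(\log m)$ that converge exponentially for bounded integrands. In the plane, $t=0$ suffices (Proposition 1).

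These facts bear on stochastic optimization. With Monte Carlo and bounded costs, a problem with finite feasible set $\mathcal Y$ is solved to fixed accuracy, with probability $1-\alpha$, from $O(\log(|\mathcal Y|/\alpha))$ samples (Kleywegt, Shapiro, and Homem-de-Mello 2001). Homem-de-Mello (2008) showed that exponential rates carry over to other sampling methods when they hold for the pointwise estimators. By (1), no method in the three classes above supports such a sample size estimate for all bounded costs.

The proof of (1) has two stages. First we show that the sample has entropy $o(n\log n)$, even when it is cut into slabs that are described separately. By itself this says nothing about probabilities of order $e^{-n}$. It does yield a scale at which adjacent slabs share only $o(1)$ information per point. Second, we show that stratification forces the points of a slab into a small set that can be computed from the neighboring slabs and a short message. The set is thus almost independent of the points it contains, which gives (1).

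The paper is organized as follows. Section 2 collects background material. Section 3 constructs samples that converge exponentially, and Section 4 proves (1). Section 5 gives examples, and Section 6 concludes.

## 2 Background

### 2.1 Large Deviations

A *sample* is a random family $Z_1,\dots,Z_n$ in $[0,1)^d$. We treat it as a multiset $Z$ and write $Z(A)$ for the number of its points in $A$. Set
$$\phi_n(\theta)=\frac1n\log\mathbb E\exp(\theta S_n),\qquad I(n,x)=\sup_\theta\,[\theta x-\phi_n(\theta)],$$
and let $\phi^{MC}$ and $I^{MC}$ be the corresponding functions for Monte Carlo. For an unbiased sample and $x>\mu$ we have $\mathbb P(S_n/n\ge x)\le\exp(-nI(n,x))$, and similarly for lower tails.

**Definition 1** *A sample is $\kappa$-efficient if, for every measurable $f\ge0$,*
$$\mathbb E\prod_{i=1}^nf(Z_i)\le\Big(\int f^{1/\kappa}\Big)^{\kappa n}.$$

Taking $f=e^{\theta h}$ gives
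$$\phi_n(\theta)\le\kappa\,\phi^{MC}(\theta/\kappa),\qquad I(n,x)\ge\kappa\,I^{MC}(x).\tag{2}$$
Comparing expansions at $\theta=0$ for an indicator gives
$$\mathbb EZ(A)=n\operatorname{vol}(A),\qquad\operatorname{Var}Z(A)\le n\operatorname{vol}(A)/\kappa.\tag{3}$$

### 2.2 Stratification, Nets and Discrepancy

A *shape* is a vector $k$ of nonnegative integers, and its *level* is $|k|=\sum_jk_j$. Shapes are ordered coordinatewise, and $e_j$ denotes the $j$th unit vector. Let $\mathcal B_k$ be the partition of the cube into dyadic boxes with sides $2^{-k_j}$. The mean square error at shape $k$ is
$$v_k=2^{-|k|}\sum_{B\in\mathcal B_k}\mathbb E\big(Z(B)-n2^{-|k|}\big)^2.\tag{4}$$
Boxes, nets and $v_k$ in base $b$ are defined by replacing 2 with $b$. Binary $(t_0,m,d)$-nets exist for all $m\ge t_0$, with $t_0$ depending only on $d$ (Sobol' 1967).

The discrepancy function is $D(x)=Z([0,x))-nx_1\cdots x_d$. The least possible order of $\|D\|_2^2$ is $(\log n)^{d-1}$ (Roth 1954, 1980).

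A *random digital shift* adds one independent uniform vector to all the points, digit by digit modulo $b$. It makes each point uniform and permutes the boxes of each shape. The next estimate is standard (see Dick and Pillichshammer 2010).

**Lemma 1** *After a random digital shift in base $b$, we have $\mathbb E\|D\|_2^2\le b^{2d}\sum_kv_k$, with $v_k$ taken in base $b$. For a $(t,m,d)$-net with $m\ge1$, this is at most $C(b,d)\,b^{2t}m^{d-1}$.*

**Proof.** Apply Parseval's identity for Walsh functions to $D(x)$, viewed as a function of the shift. Consider the nonconstant Walsh functions $w$ whose $j$th index has $k_j$ digits for each $j$. The corresponding coefficients of the indicator of $[0,x)$ have modulus at most $b^{d-|k|}$. These functions are constant on boxes of shape $k$, so $\sum_w\mathbb E|\sum_iw(Z_i)|^2\le b^{2|k|}v_k$. Summing over $k$ proves the first claim.

For a net, $v_k=0$ when $|k|\le m-t$. Smaller boxes hold at most $b^t$ points, so $v_k\le b^{t+m-|k|}$ for the other shapes. There are at most $(\lambda+1)^{d-1}$ shapes of level $\lambda$, and the second claim follows. □

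We also need a count of shapes.

**Lemma 2** *Let $r\ge2$ and $a\ge r$, and let $S,U$ be integers with $a\le S/r\le U-a$. Then at least $(a/r)^{r-1}$ vectors in $\{0,\dots,U\}^r$ have sum $S$.*

**Proof.** Choose the first $r-1$ entries within $a/r$ of $S/r$. The last entry is then within $a$ of $S/r$. □

### 2.3 Results from Information Theory

We write $H$ for entropy, $\mathcal I$ for mutual information and $\mathrm{KL}$ for relative entropy, with natural logarithms. Besides the chain rule and data processing, we use the following standard facts (see Cover and Thomas 2006).

1. If $W$ takes nonnegative integer values and $0<\tau\le1/2$, comparison with a geometric law gives
$$H(W)\le\mathbb EW\,\log(1/\tau)+2\tau.\tag{5}$$
2. If $\tilde W_i=W_i+a_i\xi_i$, where the $\xi_i$ are standard normal and independent of each other and of $W$, then
$$\mathcal I(W;\tilde W)\le\sum_i\operatorname{Var}(W_i)/(2a_i^2).\tag{6}$$
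3. If $A_1,\dots,A_M$ are conditionally independent given $X$, then
$$\mathcal I(A_1,\dots,A_M;X)\le\sum_i\mathcal I(A_i;X).\tag{7}$$
4. We have $\mathcal I(A;X)=\mathbb E\,\mathrm{KL}(P_{X|A}\|P_X)$. For any laws $P,P'$ and any event $E$,
$$\mathrm{KL}(P'\|P)\ge P'(E)\log(1/P(E))-\log2.\tag{8}$$

## 3 Samples with Exponential Convergence

We build samples in rounds. Each round assigns the next binary digit of one coordinate to all $n$ points, and we record these digits as signs $\sigma_1,\dots,\sigma_n$. After the last round, the points are placed independently and uniformly in the boxes so determined.

**Lemma 3** *Let $0<\kappa\le1$. Suppose that in every round, conditionally on the past,*
$$\mathbb E\prod_ig_i(\sigma_i)\le\prod_i\Big(\frac{g_i(1)^{1/\kappa}+g_i(-1)^{1/\kappa}}2\Big)^\kappa\quad\text{for all }g_i\ge0.\tag{9}$$
*Then the sample is $\kappa$-efficient, and it remains so after a random digital shift.*

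**Proof.** Assume that $f^{1/\kappa}$ is integrable, and let $F_i$ be its average over the current box of point $i$. By (9), $\prod_iF_i^\kappa$ is a supermartingale, starting at $(\int f^{1/\kappa})^{\kappa n}$. By Jensen's inequality, its final value bounds the conditional mean of $\prod_if(Z_i)$. A shift preserves volume, so conditioning on it proves the last assertion. □

### 3.1 The Two-Dimensional Case

The description of planar nets used below is known (Leobacher, Pillichshammer, and Schell 2014; Ahmed and Wonka 2021).

**Proposition 1** *For every $m$ there is a $\frac12$-efficient random $(0,m,2)$-net in base 2.*

**Proof.** In each round we group the points in pairs and give the members of a pair opposite digits, using independent fair coins. By the Cauchy–Schwarz inequality, (9) holds with $\kappa=1/2$.

For the $m$ rounds of the first coordinate, pair points that share a box. Each box of shape $(m,0)$ then holds one point. Suppose that, before round $\ell\le m$ of the second coordinate, each box of shape $(m-\ell+1,\ell-1)$ holds one point. Each box of shape $(m-\ell,\ell-1)$ then holds two, and we pair them. After the round, each box of shape $(m-\ell,\ell)$ holds one point. □

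### 3.2 The General Case

We use the rounding method of Bansal (2019), with constraints released as in Beck and Fiala (1981). It rests on the following result of Bansal and Garg (2017); see Theorem 2.5 in the arXiv version of Bansal (2019).

*If $0<\kappa<1$ and $W\subset\mathbb R^a$ is a subspace of dimension less than $(1-\kappa)a$, there is a nonzero positive semidefinite matrix $U$ with $UW=0$ and $\kappa U\preceq\operatorname{diag}(U)$.*

Our verification of (9) is in the spirit of the heat flow argument of Carlen, Lieb, and Loss (2006).

**Lemma 4** *Let $0<\kappa<1$ and $L\ge1$. For each $\lambda\in\{0,\dots,m\}$, let at most $L$ partitions of $\{1,\dots,n\}$ be given, each with at most $2^\lambda$ blocks. There are random signs satisfying (9) such that, for each of these partitions,*
$$\mathbb E\sum_{\text{blocks }B}\Big(\sum_{i\in B}\sigma_i\Big)^2\le C_\kappa L2^\lambda,\qquad\max_B\Big|\sum_{i\in B}\sigma_i\Big|\le C_\kappa L(m+1).$$

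**Proof.** Start at $x=0\in[-1,1]^n$. Call $i$ alive if $|x_i|<1$, and let $a$ be the number of alive indices. Protect a block belonging to index $\lambda$ if either

* (α) $2^{\lambda+2}L<(1-\kappa)a$, or
* (β) the block contains more than $2L(m+1)/(1-\kappa)$ alive indices.

Each rule protects fewer than $(1-\kappa)a/2$ blocks. Hence there is a matrix $U$ as above, supported on the alive indices, that annihilates the indicators of the protected blocks. Let $x$ follow Brownian motion with covariance $U$ until another coordinate reaches $\pm1$, and repeat. After at most $n$ stages, $x$ is a sign vector $\sigma$.

To prove (9) we may assume $g_i>0$. Let $G_i$ be the affine function with $G_i(\pm1)=g_i(\pm1)^{1/\kappa}$. Put $F=\prod_iG_i(x_i)^\kappa$ and $y_i=G_i'/G_i(x_i)$. By Itô's formula, the drift of $F$ is
$$\frac{\kappa F}2\Big(\kappa\,y^TUy-\sum_iy_i^2U_{ii}\Big)\le0.$$
So $F$ is a bounded supermartingale, which gives (9).

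When (α) first fails for $\lambda$, all block sums for that index vanish and $a\le2^{\lambda+2}L/(1-\kappa)$. The subsequent quadratic variation of a block sum is at most $1/\kappa$ times the sum of those of its coordinates. Each alive coordinate has expected remaining quadratic variation at most one. This gives the first bound.

When (β) first fails for a block, its sum vanishes, and each of its alive coordinates can still move by at most 2. This gives the second bound. □

**Theorem 1** *Let $d\ge2$ and $0<\kappa<1$. For every $n\ge2$ there is a sample of uniformly distributed points with the following properties, where $C=C(d,\kappa)$.*

*(i) For every dyadic box, $\mathbb E(Z(B)-n\operatorname{vol}B)^2\le C(\log n)^{d-2}$. Moreover, $\mathbb E\|D\|_2^2\le C(\log n)^{2d-2}$.*

*(ii) The sample is $\kappa$-efficient, so $I(n,x)\ge\kappa I^{MC}(x)$ for every integrand and all $x$.*

*(iii) If $\int e^{\theta h}<\infty$ for all real $\theta$, then $\frac1n\log\mathbb P(|S_n/n-\mu|\ge x)\to-\infty$ for every $x>0$.*

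**Proof.** Let $m=\lfloor\log_2n\rfloor$ and $L=(m+1)^{d-2}$. Assign $m$ digits of coordinate 1, then $m$ digits of coordinate 2, and so on. Suppose the current boxes have shape $K$ and coordinate $j$ is being refined. Apply Lemma 4 to the partitions of the points induced by those $\mathcal B_k$ with $k\le K$, $k_j=K_j$ and $|k|\le m$. At most $L$ such shapes have any given level. Finish with a random digital shift. Lemma 3 gives (ii).

Let $0<|k|\le m$, and let $j$ be the last nonzero coordinate of $k$. Suppose a box of shape $k-e_j$ has count error $E$, and sign sum $Y$ in the round that assigns digit $k_j$ of coordinate $j$. Its two halves have errors $(E\pm Y)/2$. Thus $v_k\le v_{k-e_j}/4+C_\kappa L$, and induction gives $v_k\le CL$. The same induction gives, with probability one,
$$|Z(B)-n\operatorname{vol}B|\le Cm^{d-1}\quad\text{for boxes of level at most }m.\tag{10}$$
For $|k|>m$, (3) gives $v_k\le n2^{-|k|}/\kappa$. After the shift, every box of shape $k$ has mean square error $v_k$. Together with Lemma 1, this proves (i).

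For (iii), let $h_u$ be the average of $h$ over dyadic cubes of side $2^{-u}$. By (10), $\sum_ih_u(Z_i)=n\mu+o(n)$ for fixed $u$, with a deterministic error bound. Hence (2) gives
$$\limsup_n\phi_n(\theta)\le\theta\mu+\kappa\log\int e^{\theta(h-h_u)/\kappa}.$$
As $u\to\infty$, the integrand tends to 1 almost everywhere. It is bounded in $L_2$ by the Cauchy–Schwarz and Jensen inequalities, so the integral tends to 1. Thus $\limsup_n\phi_n(\theta)\le\theta\mu$ for every $\theta$. Chernoff's bound, with $|\theta|$ arbitrarily large, gives (iii). □

### 3.3 Nets

A small reserve of additional points turns this sample into an exact net.

**Theorem 2** *Let $d\ge2$, let $m$ be large, and put $n=2^m$ and $t=\lceil(3d+3)\log_2m\rceil$. There is a random binary $(t,m,d)$-net of uniformly distributed points such that, for every measurable $h$ with values in $[0,1]$ and every $x>0$,*
$$\mathbb P\big(|S_n/n-\mu|\ge x+C/m\big)\le2e^{-x^2n},\qquad C=C(d).$$
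*For each fixed bounded $h$, the deviation probabilities decay superexponentially.*

**Proof.** For a shape $p\ne0$, let $J=\{j:p_j>0\}$ and $p^-=p-\sum_{j\in J}e_j$. For $B\in\mathcal B_{p^-}$, the Haar function $\chi_{p,B}$ vanishes outside $B$. On $B$ it is the product, over $j\in J$, of the sign of digit $p_j$ of coordinate $j$.

The constant function and the Haar functions with $p\le k$ span the indicators of shape $k$. So a multiset of $n$ points is a $(t,m,d)$-net precisely when all its *Haar sums* $\sum_P\chi_{p,B}(P)$ with $0<|p|\le m-t$ vanish. Suppose they vanish for all nonzero shapes strictly below $p$. The count in a box of shape $p$ is then $n2^{-|p|}$ plus or minus $2^{-|J|}$ times a Haar sum of shape $p$. Those sums are therefore divisible by $2^{|J|}$.

*The reserve.* Let $g=\lceil(2d+2)\log_2m\rceil$ and $G=2^g$. Fix a $(g,m-t+g,d)$-net $\mathcal N$. For $P\in\mathcal N$ and $I\subset J$, let $P^I$ be $P$ with digit $p_j$ flipped in each coordinate $j\in I$. For each $p$ with $0<|p|\le m-t$, put into the reserve all $P^I$ with $P\in\mathcal N$ and $|I|$ even.

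The reserve is a union of shifted copies of $\mathcal N$, so its relevant Haar sums vanish. Its size is at most $Cm^d2^{m-t+g}\le Cn/m$. Take the remaining points from Theorem 1 with $\kappa=1/2$. By (10), all relevant Haar sums are initially $O(m^{d-1})$.

*Switches.* To switch $P$ at shape $p$ is to replace its points $P^I$ with $|I|$ even by those with $|I|$ odd. This changes the sum of $\chi_{p,B}$ by $-2^{|J|}\chi_{p,B}(P)$. It does not change sums of shape $k$ unless $k\ge p$.

Now let $k\ge p$, $k\ne p$ and $|k|\le m-t$. A sum of shape $k$ changes by at most $2^d$, and only when $P$ lies in one particular box of shape $p^-$. The change averages to zero over the points of $\mathcal N$ in any box of shape $p$. Indeed, the Haar function integrates to zero over every such box, and shifts of $\mathcal N$ are exact at shape $k$.

*Correction.* Treat the shapes in order of increasing level. Suppose that the sums of shape $p$ have modulus at most $G$ when $p$ is reached. In each $B\in\mathcal B_{p^-}$, choose a box of shape $p$ on which $\chi_{p,B}$ has the sign of its sum. That box contains at least $G$ points of $\mathcal N$. Switch a uniformly random subset of them, of the size needed to cancel the sum.

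Apply Hoeffding's inequality for sampling without replacement, with a union bound over at most $(m+1)^d2^m$ Haar functions. It shows that some choice changes every later sum by at most $C\sqrt{Gm}$, and we make such a choice. Since
$$Cm^{d-1}+C(m+1)^d\sqrt{Gm}\le G$$
for large $m$, the induction continues to the end and produces a net.

Finally, apply a random digital shift. The part taken from Theorem 1 keeps its law, and the reserve contributes at most $C/m$ to the error. The claims follow from Theorem 1 and the bound $I^{MC}(\mu\pm x)\ge2x^2$. □

## 4 Samples without Exponential Convergence

Throughout this section $d\ge3$ and $0<\varepsilon<1$ are fixed. It is convenient to allow a random number of points.

**Assumption 1** *$X$ is a random multiset in $[0,1)^d$ of size $N\le2\nu$, where $\nu$ is a number with $2^m\le\nu<2^{m+1}$. With $v_k$ defined by (4) for $X$, and with $\nu$ in place of $n$,*
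$$\sum_{|k|=\lambda}v_k\le m^{2d-3-\varepsilon/2}\quad\text{for every integer }\lambda\in[m-d\log_2m,\;2m].$$

In Sections 4.1 and 4.2, $m$ is large in terms of $d$ and $\varepsilon$, and the constants $C,c>0$ depend only on $d$. Put
$$\beta=m^{-\varepsilon/4},\qquad\eta=\beta^{1/(2d^2)},$$
and let $T=2^s$ be the power of two in $(\beta m^{d-2}/2,\ \beta m^{d-2}]$. The bound in Assumption 1 equals $\beta^2m^{2d-3}$.

Write $X_k=(X(B))_{B\in\mathcal B_k}$, and define
$$V_k=\sum_{B\in\mathcal B_k}\operatorname{Var}X(B),\qquad Q_k=\sum_{B\in\mathcal B_k}\mathbb EX(B)^2,\qquad\Phi_k=\sum_{B\in\mathcal B_k}\mathbb E[X(B)\log X(B)].$$
Note that $Q_k\le2Q_{k+e_j}$ and $\Phi_k\ge\Phi_{k+e_j}\ge0$. Assumption 1 and the inequality $\log y\le\log T+y/T$ give
$$\sum_{|k|=m-s}V_k\le C\beta\,2^mm^{d-1},\qquad\sum_{|k|=m-s}Q_k\le CT\,2^mm^{d-1},\qquad\sum_{|k|=m-s}\Phi_k\le C\,2^mm^{d-1}\log m.\tag{11}$$

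### 4.1 The Entropy of Slabs

The first lemma bounds the information in one new digit of all the points. Each point lies in boxes of many shapes, and these boxes typically have few other points in common. If all of them split almost evenly, the new digits can be decoded from a little noisy information. The use of Gaussian noise to convey a vector of small norm cheaply comes from margin bounds in learning theory (Langford and Shawe-Taylor 2002).

**Lemma 5** *Let $X$ be any random multiset of bounded size $N$. Let $K$ be a shape, $j$ a coordinate and $r\ge1$ an integer. Let $\Lambda$ be a nonempty set of shapes of a common level, each with $k_j=K_j$ and with $k_l+r\le K_l$ for $l\ne j$. Then, for $0<\tau\le1/2$,*
$$H(X_{K+e_j}\mid X_K)\le C\sqrt\tau\,\mathbb EN+\frac C{\tau^2|\Lambda|}\sum_{k\in\Lambda}\Big[V_{k+e_j}+\frac{r^{d-2}Q_k}{|\Lambda|}+\sum_{l\ne j}\big(\Phi_{k+re_l}-\Phi_{k+re_l+e_j}\big)\Big].$$

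**Proof.** Number the points by running through $\mathcal B_K$ in a fixed order, breaking ties lexicographically. Let $\sigma_i$ be the sign of digit $K_j+1$ in coordinate $j$ of point $i$. It suffices to bound $H(\sigma\mid X_K)$.

Let $B_k(i)$ be the set of points sharing the box of shape $k$ with point $i$, including $i$ itself. For $k\in\Lambda$ put
$$C_k(i)=\bigcup_{l\ne j}B_{k+re_l}(i)\subset B_k(i).$$
For $k\in\Lambda$, both sets are determined by $X_K$.

*Side information.* With independent standard normal noise, reveal
$$Y_i=\sigma_i+\tau^{-1/2}\xi_i,\qquad U_{k,B}=\sum_{i\in B}\sigma_i+\sqrt{\tau|\Lambda|}\,\xi_{k,B}\quad(k\in\Lambda,\ B\in\mathcal B_k).$$
The sign sum in $B$ is twice the count in one half of $B$, minus $X(B)$, and $X(B)$ is determined by $X_K$. So (6) gives
$$\mathcal I(\sigma;Y,U\mid X_K)\le\frac\tau2\,\mathbb EN+\frac2{\tau|\Lambda|}\sum_{k\in\Lambda}V_{k+e_j}.\tag{12}$$

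*Decoding.* Write $U_k(i)$ for the variable $U_{k,B}$ whose box contains point $i$. Guess $\sigma_i$ by the sign of
$$\hat\sigma_i=\frac1{|\Lambda|}\sum_{k\in\Lambda}\frac1{|C_k(i)|}\Big(U_k(i)-\sum_{i'\in B_k(i)\setminus C_k(i)}Y_{i'}\Big).$$
Given $X$, this variable is normal. Its mean is the average over $k$ of the mean sign in $C_k(i)$. The fraction of $C_k(i)$ with sign $-\sigma_i$ is at most
$$\sum_{l\ne j}\Big(1-\frac{|B_{k+re_l+e_j}(i)|}{|B_{k+re_l}(i)|}\Big)\le\sum_{l\ne j}\log\frac{|B_{k+re_l}(i)|}{|B_{k+re_l+e_j}(i)|}.$$
Therefore
$$\mathbb E\sum_i\big|\mathbb E[\hat\sigma_i\mid X]-\sigma_i\big|\le\frac2{|\Lambda|}\sum_{k\in\Lambda}\sum_{l\ne j}\big(\Phi_{k+re_l}-\Phi_{k+re_l+e_j}\big).\tag{13}$$

The conditional variance of $\hat\sigma_i$ is at most $\tau+\tau^{-1}\sum_{i'}g_{ii'}^2$, where $g_{ii'}$ is the fraction of $k\in\Lambda$ with $i'\in B_k(i)\setminus C_k(i)$. For such a $k$ and each $l\ne j$, the number of leading digits that $i$ and $i'$ share in coordinate $l$ lies in $[k_l,k_l+r)$. Since $k_j$ and $|k|$ are fixed, at most $r^{d-2}$ shapes qualify. Also $\sum_{i'}g_{ii'}\le|\Lambda|^{-1}\sum_k|B_k(i)|$. Hence
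$$\mathbb E\sum_i\operatorname{Var}(\hat\sigma_i\mid X)\le\tau\,\mathbb EN+\frac{r^{d-2}}{\tau|\Lambda|^2}\sum_{k\in\Lambda}Q_k.\tag{14}$$

A wrong guess requires the bias or the noise to have modulus at least $1/2$. So the expected number $W$ of wrong guesses is at most twice (13) plus four times (14). The signs are determined by the guesses and the indicators of error. Thus (5) gives
$$H(\sigma\mid X_K,Y,U)\le W\log(1/\tau)+2\tau\,\mathbb EN.$$
Adding (12) completes the proof. □

A *slab of level $\ell$* is a box of shape $(0,\dots,0,\ell)$. Put
$$\ell^*=\lfloor m/2\rfloor,\qquad m'=m-\ell^*,\qquad R=\lfloor3m'/4\rfloor.$$
The *columns* of a slab $S$ of level $\ell$ are the boxes of shape $(R,\dots,R,\ell)$ inside it. Let $N_S$ be the vector of their counts, and define
$$\mathcal E(\ell)=\sum_{S\text{ of level }\ell}H(N_S).$$

**Proposition 2** *Under Assumption 1, $\mathcal E(\ell^*)\le C\eta\,m2^m$.*

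**Proof.** Let $K(u)=(u,\dots,u)+\ell^*e_d$ and $u_0=\lceil m'/d+\eta m'\rceil$. For a slab $S$ of level $\ell^*$, the vector $N_S$ is a function of $(X\cap S)_{K(R)}$. We bound the sum over $S$ of the entropies of the latter.

At shape $K(u_0)$, apply (5) to every box with $\tau=2^{m-|K(u_0)|}$. The entropies at that shape add up to at most $C\eta m2^m$.

For $u_0\le u<R$, pass from $K(u)$ to $K(u+1)$ by refining the coordinates $j=1,\dots,d$ in turn. Let $\rho=\lceil\eta^{-2d-2}\rceil$, so that $\rho=o(\eta m)$. At step $(u,j)$ use the family
$$\Lambda_{u,j}=\{\bar k+\ell^*e_d:\ \bar k_j=u,\ \ 0\le\bar k_l\le u-\rho\ (l\ne j),\ \ |\bar k|=m'-s-1\}.$$
The $d-1$ free entries have average $(m'-s-1-u)/(d-1)$, which lies between $m'/(5d)$ and $u-\eta m'$. By Lemma 2, $|\Lambda_{u,j}|\ge c(\eta m)^{d-2}$. For fixed $j$ these families are disjoint, and all their shapes have level $m-s-1$.

Apply Lemma 5 to each $X\cap S$ with $\tau=\eta^2$. Average over $r\in\{1,\dots,\rho\}$, and sum over slabs and steps. Every box involved lies in a single slab, so the quantities $V,Q,\Phi$ of the slabs add up to those of $X$. The terms in $V$ and $Q$ are bounded by (11).

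For the terms in $\Phi$, fix $j$ and $l$. The shapes $k+re_l$ are distinct as $k$ and $r$ vary. Since $k_j\ge\rho$, each has the form $k'+(r-1)e_j$ for a shape $k'$ of level $m-s$. Telescoping in direction $j$ gives
$$\sum_u\sum_{k\in\Lambda_{u,j}}\sum_{r=1}^\rho\big(\Phi_{k+re_l}-\Phi_{k+re_l+e_j}\big)\le\sum_{|k'|=m-s}\Phi_{k'}.$$
Collecting terms, and using (11) and $T\le\beta m^{d-2}$, we obtain
$$\mathcal E(\ell^*)\le Cm2^m\Big[\eta+\eta^{-2d}\Big(\rho^{d-2}\beta+\frac{\log m}\rho\Big)\Big].$$
Since $\beta=\eta^{2d^2}$ and $\eta\log m\le1$, the bracket is $O(\eta)$. □

Let $S'$ denote the *sibling* of a slab $S$, that is, the other half of its parent slab. The count vector of the parent is $N_S+N_{S'}$. Hence
$$\sum_{S\text{ of level }\ell}\mathcal I(N_S;N_{S'})\le2\big(\mathcal E(\ell)-\mathcal E(\ell-1)\big).\tag{15}$$
In particular $\mathcal E$ is nondecreasing, and by Proposition 2 siblings share little information at most levels up to $\ell^*$. This way of finding a scale of approximate independence parallels the entropy decrement argument of Tao (2016).

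### 4.2 Locating the Points

We now show that siblings nevertheless reveal where the points are. The volume estimates use the orthogonality of Haar functions, as in Roth (1954).

**Proposition 3** *Under Assumption 1 there is a finite union of dyadic boxes $A$ such that, with $\delta=m^{-\varepsilon/(40d^2)}$,*
$$\operatorname{vol}(A)\le\delta,\qquad\mathbb P\big(X(A)\ge(1-\delta)\nu\big)\ge e^{-\delta\nu}.$$

**Proof.** Let $p=\lceil\eta^{-1/4}\rceil$. The construction depends on two integers, $\ell\in[2m/5,\ell^*]$ and $q\in[0,p-1]$. We write $\langle\cdot\rangle$ for the average over them.

Let $\Lambda(\ell)$ be the set of $k\in\{0,\dots,\lfloor m/3\rfloor\}^{d-1}$ with $|k|=m-s-\ell$. The average entry lies between $m/(3d)$ and $3m/10$, so Lemma 2 gives $|\Lambda(\ell)|\ge cm^{d-2}$. With $\mathbf 1=(1,\dots,1)\in\mathbb Z^{d-1}$, put
$$\Lambda=\Lambda(\ell)+q\mathbf 1,\qquad\ell_0=\ell-(d-1)q.$$
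For $k\in\Lambda$, the shape $(k,\ell_0)$ has level $m-s$.

*Step 1: test functions.* Let $B\subset[0,1)^{d-1}$ be a box of shape $k\in\Lambda$. Let $\chi_B$ vanish outside $B$, and on $B$ let it be the product over $j<d$ of the sign of digit $k_j+1$ in coordinate $j$. We regard $\chi_B$ as a function on the cube that ignores the last coordinate. These functions are mutually orthogonal. For a slab $S$ define
$$c_S(B)=\sum_{P\in X\cap S}\chi_B(P),\qquad f_S=\frac1{|\Lambda|}\sum_{k\in\Lambda}\ \sum_{B\text{ of shape }k}c_S(B)\chi_B.$$
Since $k_j+1\le R$, the function $f_S$ is determined by $N_S$ and is constant on columns.

Suppose $S$ has level $\ell-i$, with $0\le i\le(d-1)q$. Then $c_S(B)$ is a signed sum of $2^{d-1}$ count errors at shape $(k+\mathbf 1,\ell-i)$. For each $k\in\Lambda$ it follows that
$$\sum_{S\text{ of level }\ell-i}\ \sum_{B\text{ of shape }k}\mathbb Ec_S(B)^2\le C\,2^{|k|+\ell-i}\,v_{(k+\mathbf 1,\ell-i)}.\tag{16}$$
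For fixed $q$ and $i$, these shapes are distinct as $k$ and $\ell$ vary. They have a common level, which lies in the range of Assumption 1. So the average over $\ell$ of $\sum_{k\in\Lambda}v_{(k+\mathbf 1,\ell-i)}$ is at most $C\beta^2m^{2d-4}$. By orthogonality,
$$\text{the average over }\ell\text{ of}\quad\sum_{S\text{ of level }\ell-i}\operatorname{vol}(S)\,\mathbb E\|f_S\|_2^2\quad\text{is at most }C\beta^2.\tag{17}$$

*Step 2: the test functions are large at the sample points.* Let $P\in X$, and let $S$ be its slab of level $\ell$. Let $\psi_P(q)$ be the average, over $k\in\Lambda(\ell)$, of the count in the box of shape $(k+q\mathbf 1,\ell)$ containing $P$. This function of $q$ is nonincreasing and at least 1.

Fix $k\in\Lambda$ and the box $B$ with $\chi_B(P)\ne0$. Points sharing the box of shape $(k+\mathbf 1,\ell)$ with $P$ contribute $+1$ to $c_S(B)\chi_B(P)$. The other points in its box of shape $(k,\ell)$ contribute at least $-1$. Hence
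$$f_S(P)\ge2\psi_P(q+1)-\psi_P(q).$$
Call $P$ *regular* if $\psi_P(q)\le\frac32\psi_P(q+1)$. A regular point has $f_S(P)\ge1/2$.

For given $\ell$, the point $P$ is irregular for at most $\log\psi_P(0)/\log(3/2)$ values of $q$. Moreover,
$$\mathbb E\sum_P\log\psi_P(0)\le\mathbb EN\log T+\frac1{T|\Lambda(\ell)|}\sum_{k\in\Lambda(\ell)}Q_{(k,\ell)}.$$
By (11),
$$\langle\mathbb E\,\#\{\text{irregular points}\}\rangle\le C2^m(\log m)/p.\tag{18}$$

*Step 3: small sets that contain most points.* For each slab $S$ with level in $(\ell_0,\ell]$, define
$$A_S=\{x\in S:\ |f_{S'}(x)|\ge1/(4dp)\}.$$
This set depends only on $N_{S'}$.

For each slab $S$ of level $\ell_0$, add independent normal noise of variance $\eta|\Lambda|$ to every $c_S(B)$. Form $\tilde f_S$ from the noisy coefficients, and define
$$A_S=\{x\in S:\ |\tilde f_S(x)|\ge1/8\}.$$
At each $x$, the difference $\tilde f_S(x)-f_S(x)$ is centered normal with variance $\eta$, and it is independent of $X$.

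Let $S_{\ell_0}\supset\dots\supset S_\ell$ be the slabs containing a regular point $P$. By linearity,
$$f_{S_{\ell_0}}(P)=f_{S_\ell}(P)+\sum_{\ell_0<i\le\ell}f_{S_i'}(P).$$
The sum has fewer than $dp$ terms. So either $P\in A_{S_i}$ for some $i>\ell_0$, or $f_{S_{\ell_0}}(P)\ge1/4$. In the second case $P\in A_{S_{\ell_0}}$, except with conditional probability at most $64\eta$. With (18), this gives
$$\Big\langle\mathbb EX\Big([0,1)^d\setminus\bigcup_SA_S\Big)\Big\rangle\le C2^m\Big(\frac{\log m}p+\eta\Big).\tag{19}$$
Chebyshev's inequality and (17) give
$$\Big\langle\sum_S\mathbb E\operatorname{vol}(A_S)\Big\rangle\le C(p^3\beta^2+\eta).\tag{20}$$

*Step 4: each set carries little information about its own slab.* By (15), the slabs with levels in $(\ell_0,\ell]$ satisfy
$$\sum_S\mathcal I(A_S;N_S)\le2\big(\mathcal E(\ell)-\mathcal E(\ell-dp)\big).$$
The average of the right-hand side over $\ell$ is at most $Cp\,\mathcal E(\ell^*)/m$. By Proposition 2, this is at most $Cp\eta2^m$.

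For the slabs of level $\ell_0$, (6) and (16) bound the corresponding sum by
$$\frac{C2^{m-s}}{\eta|\Lambda|}\sum_{k\in\Lambda}v_{(k+\mathbf 1,\ell_0)},$$
whose average is at most $C2^m\beta/\eta$. Altogether,
$$\Big\langle\sum_S\mathcal I(A_S;N_S)\Big\rangle\le C2^m(p\eta+\beta/\eta).\tag{21}$$

*Step 5: decoupling.* The union of the $A_S$ may still reveal much about $X$, so we replace them by simulated copies. Let $M=p^2$. For each $S$, draw $M$ sets from the conditional law of $A_S$ given $N_S$, using fresh independent randomness for every draw. Let $\mathbf A$ be the union of all these sets.

Each copy has mutual information $\mathcal I(A_S;N_S)$ with $X$, and the copies are conditionally independent given $X$. Using (7), we get
$$\mathcal I(\mathbf A;X)\le M\sum_S\mathcal I(A_S;N_S),\qquad\mathbb E\operatorname{vol}(\mathbf A)\le M\sum_S\mathbb E\operatorname{vol}(A_S).$$

Given $N_S$, the set $A_S$ and its copies are independent and identically distributed unions of columns. Suppose a column belongs to $A_S$ with conditional probability $\pi$. It then belongs to $A_S$ and to no copy with probability $\pi(1-\pi)^M\le1/M$. Hence $\mathbb EX(A_S\setminus\mathbf A)\le\mathbb EX(S)/M$. The sum of these losses over all slabs and levels is at most $C2^mp/M$.

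Combining these bounds with (19)–(21), we can fix $\ell$ and $q$ so that
$$\mathcal I(\mathbf A;X)+\nu\,\mathbb E\operatorname{vol}(\mathbf A)+\mathbb EX(\mathbf A^c)\le C\nu\,\eta^{1/4}\log m.\tag{22}$$

*Step 6: a deterministic set.* Some shape of level $m-s$ has $v_k\le C\beta^2m^{d-2}$. Therefore
$$\mathbb E|N-\nu|\le2^{m-s}\sqrt{v_k}\le C\nu m^{-1/2}.$$
We may thus replace $\mathbb EX(\mathbf A^c)$ by $\mathbb E(\nu-X(\mathbf A))_+$ in (22). Write the resulting bound as $\zeta\nu$, where $\zeta=C\eta^{1/4}\log m$.

The random set $\mathbf A$ takes finitely many values. For one of them, say $A$, the conditional law $P'$ of $X$ satisfies
$$\mathrm{KL}(P'\|P_X)+\nu\operatorname{vol}(A)+\mathbb E_{P'}(\nu-X(A))_+\le\zeta\nu.$$
By Markov's inequality, the event $\{X(A)\ge(1-2\zeta)\nu\}$ has $P'$-probability at least $1/2$. By (8), its unconditional probability is at least $\frac14e^{-2\zeta\nu}$. Since $\delta=\eta^{1/5}$, we have $\zeta=o(\delta)$, and the proposition follows. □

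### 4.3 The Main Result

**Theorem 3** *Let $d\ge3$, $0<\varepsilon<1$, $b\ge2$ and $C_0>0$, and put $\delta_n=(\log n)^{-\varepsilon/(50d^2)}$. Let $n$ be large in terms of $d,\varepsilon,b,C_0$. Let $Z$ be any sample of size $n$ that satisfies one of the following conditions.*

*(a) $\mathbb E(Z(B)-n\operatorname{vol}B)^2\le C_0(\log n)^{d-2-\varepsilon}$ for every dyadic box $B$.*

*(b) $\mathbb E\|D\|_2^2\le C_0(\log n)^{2d-3-\varepsilon}$.*

*(c) $Z$ is almost surely a $(t,m,d)$-net in base $b$, and $b^{2t}\le C_0m^{d-2-\varepsilon}$.*

*Then there is a finite union of boxes $A$ with*
$$\operatorname{vol}(A)<\delta_n,\qquad\mathbb P\big(Z(A)\ge(1-\delta_n)n\big)\ge e^{-\delta_nn}.$$

**Proof.** Constants may now depend on $d$, $b$ and $C_0$.

*Case (a).* Take $X=Z$ and $\nu=n$. There are $O(m^{d-1})$ shapes at each relevant level, so Assumption 1 holds for large $n$. Apply Proposition 3.

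*Case (b).* The $L_2$ norm does not control $D$ on a fixed grid, so we first move the grid. Put
$$\gamma=(\log n)^{-\varepsilon/(40d^2)},\qquad\nu=n(1-4\gamma)^d,\qquad m=\lfloor\log_2\nu\rfloor.$$
For $u\in[\gamma,2\gamma]^d$, let $X^u$ be the part of $Z$ in $u+[0,1-4\gamma)^d$, rescaled to the unit cube. Its size is at most $n\le2\nu$.

For a shape $k$ let $a_j=(1-4\gamma)2^{-k_j}$, and define
$$B_k(x)=x+\prod_j[0,a_j),\qquad E_k(x)=Z(B_k(x))-\nu2^{-|k|}.$$
Let $J_k=\{x:B_k(x)\subset[\gamma,1-2\gamma]^d\}$. When $u$ is uniform, the corner of each grid box has density at most $\gamma^{-d}$ and lies in $J_k$. So the average over $u$ of $v_k(X^u)$ is at most $\gamma^{-d}\,\mathbb E\int_{J_k}E_k^2$.

Let $\omega=m^{-5d}\le\gamma$, and let $\tilde E_k(x)$ be the average of $E_k(x+w)$ over $w\in\prod_j[0,\omega a_j]$. Extend $D$ by zero outside the cube. On $J_k$, the function $\tilde E_k$ is an averaged mixed difference of $D$. The Fourier multiplier of this operation has modulus at most
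$$C\prod_j\min\Big(a_j|\xi_j|,\ 1,\ \frac1{\omega a_j|\xi_j|}\Big).$$
The squares of these bounds sum over all $k$ to at most $C\log^d(1/\omega)$. By Plancherel's theorem,
$$\sum_k\int_{J_k}\tilde E_k^2\le C(\log m)^d\|D\|_2^2.\tag{23}$$

To bound $E_k-\tilde E_k$, let $Z'=Z\cap[\gamma,1-\gamma]^d$ and
$$G(a)=\int_{\mathbb R^d}Z'\Big(x+\prod_j[0,a_j)\Big)^2dx=\sum_{P,P'\in Z'}\prod_j\big(a_j-|P_j-P_j'|\big)_+.$$
Multiplying one side by a factor of at most $\omega$ multiplies $G$ by at most $\omega$. For $x\in J_k$, move from $x$ to $x+w$ one coordinate at a time. This writes $E_k(x)-E_k(x+w)$ as a signed sum of $2d$ counts of $Z'$ in such thin boxes. Hence
$$\int_{J_k}(E_k-\tilde E_k)^2\le4d^2\omega\,G(a).$$

Covering a box by smaller ones gives $G(a)\le\lceil1/\gamma\rceil^{2d}G(\gamma a)$. A box with sides $\gamma a_j$ that meets $[\gamma,1-\gamma]^d$ lies in the unit cube, where its count error is a mixed difference of $D$. Thus
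$$G(\gamma a)\le2(\nu2^{-|k|})^2+2\cdot4^d\|D\|_2^2.$$
For $|k|\ge m-d\log_2m$ we conclude that $\mathbb EG(a)\le Cm^{4d}$, because $\gamma\ge1/m$. There are $O(m^d)$ shapes in the range of Assumption 1, so their remainders total $O(1)$ in expectation.

Together with (23), this shows that some fixed $u$ satisfies
$$\sum_{m-d\log_2m\le|k|\le2m}v_k(X^u)\le C\gamma^{-d}(\log m)^dm^{2d-3-\varepsilon}\le m^{2d-3-\varepsilon/2}.$$
Apply Proposition 3 to $X^u$ and map the resulting set back. Since $\nu\ge(1-4d\gamma)n$ and $\gamma,\delta=o(\delta_n)$, the conclusion follows.

*Case (c).* Apply an independent random digital shift in base $b$. By Lemma 1, the shifted sample satisfies (b) with a larger constant. Enlarge the set obtained for it to a finite union of $b$-adic boxes, keeping its volume below $\delta_n$. The probability bound holds conditionally on some value of the shift. Undoing that shift gives the required set for $Z$. □

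The set $A$ depends on $n$, but a single integrand can serve for infinitely many sample sizes.

**Corollary 1** *Let $d\ge3$. Suppose that a sampling method satisfies (a), (b) or (c), with fixed parameters, for infinitely many $n$. For every $0<\alpha<1/2$ there is an open set $U$ of volume less than $\alpha$ such that, with $h$ the indicator of $U$,*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P\Big(\frac1nS_n\ge1-\alpha\Big)=0.$$

**Proof.** Choose large admissible sizes $n_1<n_2<\cdots$ with $\sum_i\delta_{n_i}<\alpha$. Enlarge each set from Theorem 3 to an open set of volume less than $\delta_{n_i}$, and take the union. □

Theorem 1 and Corollary 1 describe an abrupt change. With mean square errors of order $(\log n)^{d-2}$, every bounded integrand can have a superexponential rate. With any smaller power of $\log n$, some indicator has no exponential rate at all.

## 5 Examples

**Example 1: scrambled nets.** For the usual nested scrambling in base 2, failure of the Monte Carlo bounds is elementary. Put $u=\lceil m/d\rceil+1$. The first $u$ digits of all coordinates of all the points depend on fewer than $d2^u=O(n^{1/d})$ random bits. Fixing those bits confines the sample to a set of volume at most $2^{-d}$.

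One might hope to cure this by using more randomness. Proposition 1 shows that the cure works for $d=2$. Theorem 3(c) shows that for $d\ge3$ no probability distribution on nets with fixed base and bounded $t$ works, including the uniform distribution on all such nets. By Theorems 2 and 3, the threshold for $t$ in base 2 lies between $(\frac{d-2}2-o(1))\log_2m$ and $\lceil(3d+3)\log_2m\rceil$.

**Example 2: samples of optimal discrepancy.** If $\mathbb E\|D\|_2^2=O((\log n)^{d-1})$ and $d\ge3$, then condition (b) holds with $\varepsilon=1/2$. So Roth's order is incompatible with exponential convergence for all bounded integrands. In the plane the two are compatible, by Proposition 1 and Lemma 1.

**Example 3: a stochastic program with two decisions.** Take $U$ from Corollary 1. Let decision 1 cost $\mathbf 1_U(z)$ and decision 2 cost $1/2$. Decision 1 is the unique minimizer of the expected cost, but the sample average problem selects decision 2 whenever $Z(U)>n/2$. The probability of a wrong decision therefore does not decay exponentially.

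For a given large $n$ we may use the set $A$ of Theorem 3 instead. The cost then depends on $d$ independent inputs with finite support, and the wrong decision has probability at least $e^{-\delta_nn}$.

## 6 Conclusions

We have determined the critical exponent for stratifying all dyadic boxes while keeping exponential convergence for every bounded integrand. In fixed dimension $d\ge3$, the critical mean square error is $(\log n)^{d-2+o(1)}$. Nets with fixed base and bounded $t$, and samples of optimal $L_2$ discrepancy, are too evenly distributed, however they are randomized.

The negative results are asymptotic, and we have not tried to optimize the exponent in $\delta_n$. They also concern irregular integrands. For a fixed bounded Riemann integrable function, the error of the nets in Theorem 3 tends to zero deterministically. For those nets, the open set in Corollary 1 must therefore have a boundary of positive measure.

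Three quantitative questions remain open. For the root mean square $L_2$ discrepancy, we place the critical power of $\log n$ between $d-3/2$ and $d-1$. For nets, we have the order of the critical $t$ but not its constant. Finally, we do not know whether, for $d\ge3$, every randomization of nets with bounded $t$ allows a deviation of fixed size with probability at least $\exp(-n^{1-c})$ for some $c>0$, as nested scrambling does.
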